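# The Equivalence Class of an Identifiable Linear Gaussian Gene Network Is a Cartesian Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Different regulatory networks can generate the same distributions of gene expression, so a reconstructed network can only be interpreted together with its equivalence class. We determine this class for linear Gaussian networks with independent errors, allowing feedback loops and genetic perturbations with arbitrary, unknown targets. We assume that the given network is identifiable, meaning that its parameters are generically determined once its edges are known. No assumption is placed on the competing networks over the same genes and loci. The class is then a Cartesian product. Each structural equation has its own list of permitted supports, and a network is equivalent to the given one exactly when it takes one support from each list. A compact description of the lists is computed by linear algebra in randomized polynomial time. Testing equivalence reduces to bipartite matching. Among the equivalent networks with the fewest edges, we obtain the edges and the numerical equations common to all, and the best network under any additive edge score. A four-gene example shows that the known local transformations do not generate the class.

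## Author Summary

Natural genetic variation helps to orient regulatory relationships, but few genes carry a strong variant that acts on them alone. When variants are missing or act on several genes, some of the network remains ambiguous. For linear Gaussian networks whose coefficients could be estimated if the wiring were known, we describe every alternative wiring that generates the same distributions. The alternatives arise from independent choices, one for each equation, and can be examined without listing them.

## Introduction

Expression quantitative trait loci (eQTL) are natural perturbations from which directed regulatory networks can be inferred [1–4]. Logsdon and Mezey [1] asked which perturbations make the set of equivalent networks as small as possible. They proved that if every gene has its own private locus, equivalent networks differ only by reversals of cycles. This condition is demanding: their analysis of a yeast cross retained 35 of 5,727 genes. They noted that other perturbation architectures could be used at the price of larger equivalence classes, but did not determine those classes.

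When only acyclic networks compete, equivalence is well understood. It has a graphical criterion [5], is generated by reversals of covered edges [6], and is summarized by an essential graph that can absorb prior knowledge [7,8]. With cycles, Richardson [9] characterized equality of conditional independence relations, which is weaker than equality of Gaussian models. Améndola et al. [10] and Johnson and Semnani [11] gave sufficient conditions for the latter. Characterizations are also known for non-Gaussian errors [12,13], where the rotational ambiguity studied here is absent.

The closest work is that of Ghassami et al. [14]. They state that Gaussian equivalence is generated by column swaps and certain plane rotations, and they test it by searching over sequences of these moves. We show below that, with models compared up to closure, these moves miss some equivalent networks.

Here we determine the whole equivalence class of any identifiable network. Identifiable networks include all acyclic networks, all networks covered by [1], and every network in which each cycle contains a gene with a private locus. Our main result, the "Product" Theorem, says that the supports of the equations can be changed independently of one another, and specifies the permitted changes.

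The proof borrows ideas from two sources. The linear spaces we attach to the equations are analogues of the shared stress kernels of rigidity theory. The parity argument in Lemma 3 is adapted from Gortler, Healy and Thurston [15], and such spaces were used to compare different graphs in [16]. The determinant in Lemma 2 is the classical focal polynomial of a variety with degenerate Gauss map [17]. The new steps are a matching argument that pairs the equations of any two equivalent networks, one of them identifiable, and a vanishing argument for the focal polynomial that locates every permitted support.

## Results

### The gene expression network model

For $p$ genes and $m$ loci we use the model of [1],

$$\mathbf Y\boldsymbol\Lambda=\mathbf X\mathbf B+\mathbf E. \tag{1}$$

Here $\boldsymbol\Lambda$ is invertible with unit diagonal, $\mathbf B$ contains the genetic effects, and the errors are Gaussian with unknown diagonal covariance $\mathbf R$. A locus may act on any number of genes.

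The *support* $S_j$ of equation $j$ consists of gene $j$ and the genes and loci that act directly on it. The list $S=(S_1,\dots,S_p)$ is the *pattern* of the network. Conversely, a pattern becomes a network once each support is assigned a different gene belonging to it. Different assignments are related by reversals of cycles.

Two networks are *equivalent* if they generate the same set of distributions, up to closure. A network is *identifiable* if, given its edges, almost every parameter value is determined by the distribution. Formal definitions are in the **Methods**.

### The equivalence class

For an identifiable network, the algorithm below attaches to each equation $q$ a set $D_q$ of equations, its *donors*, which includes $q$. The "Product" Theorem states that a network on the same genes and loci is equivalent to the given one if and only if its supports can be ordered as $U_1,\dots,U_p$ so that, for every $q$,

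$$|U_q|\ge |S_q|\qquad\text{and}\qquad U_q\subseteq S_l\ \text{ for some } l\in D_q. \tag{2}$$

No condition links the choices for different $q$. The equivalent networks with the fewest edges, which we call *minimal*, have $|U_q|=|S_q|$ for all $q$. They are exactly the identifiable members of the class. In particular, the perturbations reduce the class to reversals of cycles if and only if each equation is its own only donor.

### The algorithm

The input is a pattern $S$. Write $u\odot v=uv^T+vu^T$, and let $\mathbb R^U$ denote the vectors in $\mathbb R^{p+m}$ supported on $U$.

**Step 1: Contact spaces.** Draw random vectors $g_j\in\mathbb R^{S_j}$ and compute

$$T=\sum_j g_j\odot\mathbb R^{S_j},\qquad K_j=\{h\in\mathbb R^{S_j}: h\odot\mathbb R^{S_j}\subseteq T\},\qquad e_j=|S_j|-\dim K_j .$$

If $\dim T<\sum_j|S_j|$, report that the network is not identifiable.

**Step 2: Elimination.** For $q=1,\dots,p$, let $W_q$ be the span of the vectors not yet eliminated. Choose a remaining equation $j$ for which $K_j\cap W_q$ is a line, and give it the number $q$. If there is none, report that the network is not identifiable. The donors of $q$ are the remaining equations $l$ such that $e_l=e_q$ and some vector of $K_l\cap W_q$ has a nonzero coefficient on $g_q$. Then eliminate $q$.

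**Step 3: Edge interpretation.** Given a score for each possible edge, solve one assignment problem between equations and genes. This linear program returns the highest-scoring minimal equivalent network. Suitable scores decide whether an edge occurs in all, some or none of the minimal networks. Required and forbidden edges, such as known *cis* targets, can be imposed at the same time.

Theorem 3 uses the same spaces to decide which equations keep their numerical coefficients in every minimal equivalent network.

### Examples and comparison to other characterizations

**Table 1. Minimal equivalent patterns.** A string such as $12x$ denotes a support, and $x$ is a locus.

| Network | Pattern | Permitted changes | Number of patterns |
|---|---|---|---|
| Pathway $1\to2\to3\to4$ | $1,\ 12,\ 23,\ 34$ | first support: any one gene | 4 |
| The same, with $x\to1$ and $x\to2$ | $1x,\ 12x,\ 23,\ 34$ | first support: $1x$, $2x$ or $12$ | 3 |
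| Complete acyclic network | $1,\ 12,\ \dots,\ 12\cdots p$ | $q$th support: any $q$ genes | $\prod_q\binom pq$ |
| $1\to2$, $1\to3$, $2\to3$, $3\rightleftarrows4$ | $1,\ 12,\ 1234,\ 34$ | first support: any one gene | 4 |

The first row recovers the four equivalent pathways shown in [1]. In the second row, a single locus fixes the edges $2\to3$ and $3\to4$ and their coefficients. However, its apparent pleiotropy cannot be distinguished from a feedback loop between genes 1 and 2 with only one of them perturbed. The third row agrees with the counting rule for exactly identified structural autoregressions [18].

The fourth row shows why local rotations do not suffice. The moves of [14] either permute supports or act on two supports that differ in at most one element. From $(1,12,1234,34)$ they reach only that pattern and $(2,12,1234,34)$, up to order. Neither is contained in the equivalent pattern $(4,12,1234,34)$. Thus the necessity part of Theorem 1 of [14] fails when equivalence is read up to closure, as in Proposition 2 of that paper and in [11].

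## Discussion

For an identifiable network, the "Product" Theorem gives the exact ambiguity left by any perturbation architecture. Allowing feedback makes this ambiguity simpler to describe. In the third row of Table 1, acyclicity would force the supports to be nested, whereas without it they are chosen independently.

Because loci are treated like other regulators, Step 3 also decides whether the direct target of a *trans*-eQTL is the same in every minimal equivalent network. Moreover, two identifiable networks that produce the same distribution at generic parameter values are equivalent (Lemma 4). Among identifiable networks with no more edges than the true one, the minimal class is therefore exactly what a generic distribution cannot distinguish.

The results assume linearity, Gaussian independent errors and no hidden variables. They describe the class of a given network and do not estimate that network from samples. We do not describe classes with no identifiable member. An unperturbed directed cycle, for instance, is not identifiable [19] and cannot serve as the input. Finally, a non-identifiable network may reproduce some of the distributions of the given network without being equivalent to it, and such partial overlaps are not classified here.

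## Methods

### The network model

Put $N=p+m$ and, as in [1],

$$\Gamma=\begin{bmatrix}\boldsymbol\Lambda\\ \mathbf B\end{bmatrix}\mathbf R^{-1/2}=(g_1,\dots,g_p),\qquad \Sigma=f(\Gamma)=\Gamma\Gamma^T=\sum_j g_j^2,$$

where $u^2=uu^T$. We assume that the genotypes have nonsingular covariance. Then the conditional distribution of expression determines $\Sigma$, and is determined by it.

For a list $S$ of subsets of $\{1,\dots,N\}$, let $V_S=\bigoplus_j\mathbb R^{S_j}$ and $|S|=\sum_j|S_j|$. We call $S$ a pattern if $V_S$ contains a matrix of full column rank. Sublists are written $S_{<q}$, $S_{\ge q}$ and $S_{>q}$. For a subspace $K$, let $\mathrm{Sym}^2K$ be the span of the matrices $h^2$ with $h\in K$.

The map $f$ is proper, so $\mathcal M(S)=f(V_S)$ is closed. For a network, it is the closure of the set of matrices $\Sigma$ arising from (1). Concatenating two patterns adds their sets $\mathcal M$.

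### Genericity and equivalence

A matrix $\Gamma\in V_S$ is *generic* if its $|S|$ free entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic.

**Definition of equivalence:** Patterns $S$ and $S'$ of the same length are equivalent if $\mathcal M(S)=\mathcal M(S')$.

**Definition of identifiability:** $S$ is identifiable if every generic $\Gamma$ is determined within $V_S$ by $f(\Gamma)$, up to the signs of its columns.

The exceptional set is semialgebraic over $\mathbb Q$, so "every generic" can be replaced by "almost every". Sublists of an identifiable pattern are identifiable. Its supports are distinct, since two columns with the same support can be rotated.

Suppose each cycle of a network contains a gene with a private locus. Then, for every nonempty set of columns, some row $a$ occurs in exactly one of them. That column is $\pm M_{\cdot a}/\sqrt{M_{aa}}$, where $M$ is the sum of their squares. Removing columns one at a time shows that the network is identifiable.

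Let $\mathcal X(S)$ be the real Zariski closure of $\mathcal M(S)$. We use the following standard facts [20], for $\Gamma$ generic and $\Sigma=f(\Gamma)$.

**(G1)** A rational polynomial vanishes at $\Sigma$ exactly when it vanishes on $\mathcal X(S)$, and these polynomials generate the ideal of $\mathcal X(S)$. Also, $\dim\mathcal X(S)=\operatorname{trdeg}\mathbb Q(\Sigma)=\operatorname{rank}df_\Gamma$. Every point of $\mathcal X(S)$ has at most this transcendence degree, and a point attaining it satisfies the same rational relations as $\Sigma$.

**(G2)** A matrix whose entries are rational polynomials in $\Gamma$ has the same rank at all generic points and near each of them. Consequently the linear spaces defined below have the same dimensions at all generic points and vary smoothly near them. An inclusion between them at one generic point holds at all these points.

A *factor* of $\Sigma$ is a real matrix $\Gamma'$ with $p$ columns and $f(\Gamma')=\Sigma$. Its columns form an orthonormal basis of $W=\operatorname{im}\Sigma$ for the inner product given by the pseudoinverse $\Sigma^+$. A *generic factor* is one that is generic for its own pattern. By (G1), a factor with at most $\dim\mathcal X(S)$ nonzero entries has exactly that many and is generic.

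All generic factors give the same variety $\mathcal X$. It is smooth at $\Sigma$, and near each generic factor $f$ is a submersion onto it. Hence the tangent space $T=\sum_jg_j\odot\mathbb R^{S_j}$ depends only on $\Sigma$. So do

$$K(U)=\{h\in\mathbb R^U:h\odot\mathbb R^U\subseteq T\},\qquad e(U)=|U|-\dim K(U).$$

Differentiating $f$ gives a further fact.

**(G3)** If $\mathcal M(S')\subseteq\mathcal X$, then column $j$ of any factor of $\Sigma$ in $V_{S'}$ lies in $K(S'_j)$.

Write $K_j=K(S_j)$, $e_j=e(S_j)$, $L=\bigoplus_jK_j$ and $F=\sum_jg_j\odot K_j$. Let $\varphi_1,\dots,\varphi_p$ be the coordinates on $W$ in the basis $g_1,\dots,g_p$.

### "Product" theorems

The first two lemmas hold for every pattern, identifiable or not.

**Lemma 1:**

(a) For every $U$, we have $K(U)\subseteq W$ and $\mathrm{Sym}^2K(U)\subseteq F$.

(b) The map $df_\Gamma$ induces an isomorphism $\bigoplus_j\mathbb R^{S_j}/K_j\to T/F$.

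(c) The space $F$ and the sum $\sum_je_j$ are the same for all generic factors of $\Sigma$.

(d) The spaces $T$, $K(U)$ and $F$ do not change when $\Gamma$ moves slightly within $L$.

**Proof of Lemma 1:** Suppose $\sum_i h_i\odot u_i=0$, with $h_i\in K(U_i)$ and $u_i\in\mathbb R^{U_i}$. Move $\Gamma$ to $\Gamma+tv$, and extend each $h_i$ to a smooth curve in the moving space $K(U_i)$. The curve $\sum_ih_i(t)\odot u_i$ lies in the moving tangent space and vanishes at $t=0$. Therefore

$$\sum_i\dot h_i\odot u_i\in T. \tag{3}$$

For $h_i=g_k$ we may take $\dot h_i=v_k$.

Let $h\in K(U)$. Then $h\odot h\in T$, so $h\odot h=\sum_kg_k\odot u_k$ for some $u\in V_S$. Since $\dot h\odot h\in T$, equation (3) gives $\sum_kv_k\odot u_k\in T$ for every $v\in V_S$. Hence $u\in L$ and $h^2\in F$. A covector that annihilates $W$ vanishes as a quadratic form on $F$, so it annihilates $h$. This proves (a). The case $h=0$ shows $\ker df_\Gamma\subseteq L$, which gives (b).

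The second fundamental form of $\mathcal X$ sends $(df(u),df(v))$ to $\sum_ku_k\odot v_k$ modulo $T$. Its kernel is $df(L)=F$. Thus $F$ depends only on $\mathcal X$ and $\Sigma$, and (c) follows from (b).

At a point of $L$ near $\Gamma$, the new tangent space is contained in $T$ and has the same dimension. So $T$ and each $K(U)$ are unchanged. By (a), the same argument applies to $F$. ∎

**Lemma 2:** There is a polynomial $\Phi$ on $F$ with the following properties for every generic factor $\Gamma$ of $\Sigma$.

(a) $\Phi(\Sigma-tg_k^2)=(1-t)^{e_k}$.

(b) For $h\in L$, the polynomial $\Phi(f(h))$ is homogeneous of degree $2e_j$ in $h_j$.

(c) Suppose $i\ne j$, $g_i\in K_j$ and $h_i=g_i$. Then adding a multiple of $g_i$ to $h_j$ does not change $\Phi(f(h))$.

**Proof of Lemma 2:** Given $M\in F$ and $w\in T$, move $\Sigma$ in $\mathcal X$ with velocity $w$ and extend $M$ smoothly within the moving space $F$. Let $P_M(w)$ be its derivative modulo $F$. Similarly define $\partial_wh\in\mathbb R^{S_j}/K_j$ for $h\in K_j$. Both derivatives are independent of the extension and are bilinear. By Lemma 1(d), both vanish for $w\in F$.

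We have $P_{h^2}(w)=h\odot\partial_wh$, and such squares span $F$. So $P_M$ is an endomorphism of $T/F$, defined without reference to a factor. Put $\Phi(M)=\det P_M$.

Under Lemma 1(b), $P_{g_k^2}$ is the projection onto the $k$th summand. This proves (a). For $h\in L$ we have $P_{f(h)}=J_hA_h$, where

$$A_h:T/F\to\bigoplus_j\mathbb R^{S_j}/K_j,\quad w\mapsto(\partial_wh_j)_j,\qquad J_h(u)=\sum_jh_j\odot u_j \bmod F.$$

Both matrices are square. The vector $h_j$ enters linearly in $e_j$ rows of $A_h$ and $e_j$ columns of $J_h$, and nowhere else. This proves (b).

In (c), the inclusion $g_i\in K_j$ persists near $\Gamma$ by (G2). Hence $S_i\subseteq S_j$ and, by Lemma 1(d), $K_i\subseteq K_j$. The change in $h_j$ therefore adds combinations of the rows of block $i$ to those of block $j$, and preserves $\det A_h$.

For $u\in\mathbb R^{S_j}$, write $g_i\odot u=\sum_kg_k\odot u_k$. Applying (3) with $v_i=0$ shows that $u_k\in K_k$ for all $k\ne i$. Thus $g_i\odot u\equiv g_i\odot u_i$ modulo $F$. The change in $h_j$ therefore adds combinations of the columns of block $i$ to those of block $j$, and preserves $\det J_h$. ∎

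Given a numbering of the columns, put

$$W_q=\operatorname{span}(g_q,\dots,g_p),\quad \Sigma_q=\sum_{j\ge q}g_j^2,\quad K^q(U)=K(U)\cap W_q,\quad F^q=F\cap\mathrm{Sym}^2W_q,$$

and write $K_j^q=K^q(S_j)$.

**Lemma 3:** For a generic $\Gamma\in V_S$, the following are equivalent.

(a) $\Gamma$ is determined within $V_S$ by $\Sigma$, up to signs.

(b) $df_\Gamma$ is injective, and the columns can be numbered so that $K_q^q=\mathbb Rg_q$ for all $q$.

(c) There are matrices $G_j$ of rational functions over $\mathbb Q$, with a common denominator $d$ satisfying $d(\Sigma)\ne0$, such that $G_j(f(h))=h_j^2$ identically on $V_S$.

(d) $S$ is identifiable.

In this case every partial numbering as in (b) can be completed, and

$$F^q=\bigoplus_{j\ge q}g_j\odot K_j^q\ \subseteq\ \mathcal X(S_{\ge q}). \tag{4}$$

**Proof of Lemma 3:** Assume (a). By the constant rank theorem, $df_\Gamma$ is injective, so the equality in (4) holds for $q=1$. Suppose $q-1$ columns have been numbered and the equality holds for $q$. Then $f$ maps $L^q=\bigoplus_{j\ge q}K_j^q$ into $F^q$ and is a local diffeomorphism at $(g_j)_{j\ge q}$. This gives the inclusion in (4).

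Suppose every $K_j^q$ with $j\ge q$ has dimension at least two. Let $\mathcal Z$ be the image of the points of $L^q$ with a zero column. It is closed and semialgebraic of codimension at least two, so $F^q\setminus\mathcal Z$ is connected. Sign changes act freely on the preimage of this set. The quotient is a manifold that maps properly to $F^q\setminus\mathcal Z$.

For a proper smooth map between manifolds of equal dimension with connected target, all regular values have the same number of preimages modulo two (see [15]). But $\Sigma_q$ has one preimage by (a), while $-\Sigma_q$ has none. So some $K_j^q$ is a line. Give any such column the number $q$.

For $M=\sum_{j\ge q}g_j\odot u_j\in F^q$, contraction with $\varphi_q$ now gives

$$M\varphi_q=2\varphi_q(u_q)g_q+\sum_{j>q}\varphi_q(u_j)g_j. \tag{5}$$

This vanishes exactly when $u_q=0$ and all other $u_j$ lie in $W_{q+1}$. That is the equality in (4) for $q+1$, and (b) follows by induction.

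Assume (b). By (G1), $T$ and the spaces $K_j$ are defined over $\mathbb Q(\Sigma)$. If $\Sigma_q$ has entries in this field, then the line $K_q\cap\operatorname{im}\Sigma_q$ has a spanning vector $u$ over it. Hence $g_q^2=u^2/(u^T\Sigma^+u)$ has entries in it as well. By induction $g_j^2=G_j(\Sigma)$ for all $j$. These relations are identities because $\Gamma$ is generic, which proves (c). Finally, (c) implies (d) because $d\circ f$ is nonzero at every generic point, and (d) implies (a). ∎

**Lemma 4:** Let $S$ be identifiable of length $p$. If $M\in\mathcal X(S)$ is positive semidefinite of rank $p$ and $d(M)\ne0$, then $M=f(h)$ for some $h\in V_S$, with $h_j^2=G_j(M)$. Consequently, a pattern $S'$ of length $p$ with $\mathcal X(S')=\mathcal X(S)$ satisfies $\mathcal M(S')\subseteq\mathcal M(S)$. Equality holds if $S'$ is also identifiable.

**Proof of Lemma 4:** On $\mathcal X(S)$ the matrices $G_j(M)$ are symmetric, have rank at most one, are supported on $S_j\times S_j$, and sum to $M$. Thus $M=\sum_j\pm h_j^2$ with $h\in V_S$. The $h_j$ are independent because $M$ has rank $p$. By the law of inertia all signs are positive. This applies to the image of each generic point of $V_{S'}$, and such points are dense. Since $\mathcal M(S)$ is closed, the remaining claims follow. ∎

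From now on $S$ is identifiable and is numbered as in Lemma 3(b). Define

$$C_q=\{l\ge q:\varphi_q(K_l^q)\ne0\},\qquad Z_q=\operatorname{span}(g_l:l\in C_q),\qquad D_q=\{l\in C_q:e_l=e_q\}.$$

Let $Z_q'$ be the span of the $g_l$ with $l\ge q$ and $l\notin C_q$. By (G2), the sets $C_q$ and $D_q$ do not depend on the generic point.

**Lemma 5:**

(a) $K_l^q\subseteq Z_q$ for $l\in C_q$, and $K_l^q\subseteq Z_q'$ for the other $l\ge q$. Hence every matrix in $F^q$ is block diagonal, and each $K^q(U)$ lies in $Z_q$ or in $Z_q'$.

(b) If $K(U)\cap Z_q\ne0$, then $K(U)\subseteq K_q+W_q$.

(c) Let $\Delta_q$ be the determinant of the $Z_q$ block, as a polynomial on $F^q$. It divides every polynomial on $F^q$ that vanishes on $f(\bigoplus_{j>q}K_j^q)$.

**Proof of Lemma 5:** (a) By (5), $M\varphi_q\in Z_q$ for every $M\in F^q$. Taking $M=h^2$ shows that each $h\in K_l^q$ with $\varphi_q(h)\ne0$ lies in $Z_q$. For $l\in C_q$, these vectors span $K_l^q$.

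Now let $l\notin C_q$, and suppose $\varphi_i(h)\ne0$ for some $h\in K_l^q$ and $i\in C_q$. Necessarily $i\neq q$. Choose $y\in K_i^q$ with $\varphi_q(y)\ne0$, and replace $g_i$ by $g_i+ty$. This preserves $W_q$ and $K_l$. The coordinate of $h$ on $g_q$ becomes

$$-\,t\,\varphi_i(h)\varphi_q(y)/(1+t\varphi_i(y)), \tag{6}$$

which is nonzero for small $t\neq0$. This contradicts (G2).

Block diagonality now follows from (4). A vector whose square is block diagonal lies in one block, and a subspace contained in the union of two subspaces lies in one of them.

(b) Take $0\ne z\in K(U)\cap Z_q$ and $h\in K(U)$. By Lemma 1, $z\odot h=\sum_jg_j\odot u_j$ with $u\in L$. In the basis $g$, the entries of this matrix with both indices below $q$ vanish. Suppose $a<q$ and $u_1=\dots=u_{a-1}=0$. The entries $(a,b)$ with $b<a$ give $u_a\in K_a^a=\mathbb Rg_a$, and the entry $(a,a)$ then gives $u_a=0$. So $u_j=0$ for all $j<q$.

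Contraction with $\varphi_i$, for $i\ge q$, now gives $\varphi_i(z)h\equiv u_i$ modulo $W_q$. Thus $K(U)\subseteq K_i+W_q$ whenever $\varphi_i(z)\ne0$. Such an $i$ exists and lies in $C_q$. The same argument, applied to $S_i$ and a vector of $K_i^q$ with $\varphi_q\ne0$, gives $K_i\subseteq K_q+W_q$.

(c) We first show that $\Delta_q$ is irreducible. On diagonal matrices $\sum\lambda_jg_j^2$ it equals $\prod_{l\in C_q}\lambda_l$. A proper factorization would therefore put $\lambda_q$ in one factor and some $\lambda_l$, $l\in C_q$, in the other. Choose $h\in K_l^q$ with $\varphi_q(h)\varphi_l(h)\ne0$, and restrict to

$$\Sigma_q+(x-1)g_q^2+(y-1)g_l^2+th^2 .$$

Here $\Delta_q$ has degree one in each of $x$ and $y$, so one factor is free of $y$ and the other is free of $x$. At $t=1$, however, $\Delta_q=cxy+\varphi_l(h)^2x+\varphi_q(h)^2y$ for a constant $c$. This is not a polynomial in $x$ times a polynomial in $y$.

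The gradient of $\Delta_q$ is nonzero at $\Sigma_q-g_q^2$. By (4), $f$ maps a neighborhood of $(g_j)_{j>q}$ in $\bigoplus_{j>q}K_j^q$ onto a neighborhood of this point in the hypersurface $\Delta_q=0$. A polynomial coprime to $\Delta_q$ cannot vanish on such a set, since their common zeros have codimension at least two. ∎

The next lemma bounds how sparse a replacement for equation $q$ can be.

**Lemma 6:** Suppose $K(U)\cap Z_q\ne0$. Then each nonzero vector of $K^q(U)$ has at least $|S_q|$ nonzero entries, and $e(U)\ge e_q$. If $e(U)=e_q$, then $\dim K^q(U)=|U|-|S_q|+1$.

**Proof of Lemma 6:** Scale a nonzero $z\in K^q(U)$ so that $z^T\Sigma^+z=1$. Since $z\in Z_q$, we have $\Delta_q(\Sigma_q-z^2)=0$. Lemma 5(c) gives $\Sigma_q-z^2\in\mathcal X(S_{>q})$. Hence

$$|S_{\ge q}|=\operatorname{trdeg}\mathbb Q(\Sigma_q)\le|\operatorname{supp}z|+\operatorname{trdeg}\mathbb Q(\Sigma_q-z^2)\le|\operatorname{supp}z|+|S_{>q}|. \tag{7}$$

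This proves the first claim. A subspace of $\mathbb R^U$ of dimension $k$ contains a nonzero vector with $k-1$ prescribed zeros. Together with Lemma 5(b), this gives

$$\dim K(U)-\dim K_q+1\le\dim K^q(U)\le|U|-|S_q|+1,$$

and the other claims follow. ∎

Call $U$ *admissible for $q$* if $K(U)\cap Z_q\ne0$ and $e(U)=e_q$. Admissible sets have at least $|S_q|$ elements, and the support of each donor of $q$ is admissible.

If $U$ is admissible, then so is every $U_0\subseteq U$ with $|U_0|\ge|S_q|$. Indeed, $K(U_0)\supseteq K(U)\cap\mathbb R^{U_0}$. Counting dimensions gives $e(U_0)\le e(U)$ and $K^q(U)\cap\mathbb R^{U_0}\ne0$, and Lemma 6 gives $e(U_0)\ge e_q$.

**Theorem 1:** If $U$ is admissible for $q$, then $\mathcal M(U,S_{>q})=\mathcal M(S_{\ge q})$. If also $|U|=|S_q|$, then $(U,S_{>q})$ is identifiable.

**Proof of Theorem 1:** First let $|U|=|S_q|$. Then $K^q(U)$ is a line, spanned by a vector $z$ with $z^T\Sigma^+z=1$. Equality holds throughout (7). By (G1) and Lemma 4, $\Sigma_q-z^2=f(\Gamma'')$ for some $\Gamma''\in V_{S_{>q}}$. The factor

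$$\Gamma^*=(g_1,\dots,g_{q-1},z,\Gamma'') \tag{8}$$

has at most $|S|$ nonzero entries. It is therefore generic, with pattern $S^*=(S_{<q},U,S_{>q})$. In particular, $\mathcal X(U,S_{>q})=\mathcal X(S_{\ge q})$.

Take any factor of $\Sigma_q$ in $V_{(U,S_{>q})}$ and complete it with $g_1,\dots,g_{q-1}$. By (G3), its column on $U$ lies in $K^q(U)$, so it equals $\pm z$. Its other columns are then determined, because $S_{>q}$ is identifiable. Lemma 3 shows that $(U,S_{>q})$ is identifiable, and Lemma 4 gives the equality of models.

For general $U$, apply this construction to a subset $U_0\subseteq U$ of size $|S_q|$. This gives $\mathcal M(U,S_{>q})\supseteq\mathcal M(S_{\ge q})$. By Lemma 6, $K^q(U)\cap\mathbb R^{U_0}=\mathbb Rz$ and $K^q(U)+\mathbb R^{U_0}=\mathbb R^U$.

Consider pairs $(h,y)$ with $h\in V_{S^*}$ near $\Gamma^*$ and $y$ in the space $K^q(U)$ computed at $h$. By (G2), these pairs form a smooth vector bundle with section $y=h_q$. The map $(h,y)\mapsto(y,h_{q+1},\dots,h_p)$ into $V_{(U,S_{>q})}$ is therefore a submersion at $(\Gamma^*,z)$.

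For generic $h$, the first case supplies a generic factor of $f(h)$ in $V_S$ with the same first $q-1$ columns. The matrix $y^2+\sum_{j>q}h_j^2$ lies in the space $F^q$ of that factor, and so in $\mathcal X(S_{\ge q})$ by (4). By continuity, it lies in $\mathcal X(S_{\ge q})$ for all the pairs. Thus $f$ maps an open subset of $V_{(U,S_{>q})}$ into $\mathcal X(S_{\ge q})$. The two varieties coincide, and Lemma 4 gives the reverse inclusion of models. ∎

We next show that the donors account for all admissible sets.

**Theorem 2:** If $U$ is admissible for $q$, then $U\subseteq S_l$ for some $l\in D_q$.

**Proof of Theorem 2:** Choose $\hat\Gamma$ generic for $(S_{<q},U,S_{>q})$. By Theorem 1, its image has a generic factor in $V_S$ with the same first $q-1$ columns. By (G2), we may take this factor as $\Gamma$. Column $q$ of $\hat\Gamma$ is a vector $z\in K^q(U)\subseteq Z_q$ with support exactly $U$.

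It suffices to find $j\ge q$ with $z\in K_j$ and $e_j\le e_q$. Indeed, Lemmas 5(a) and 6 then give $j\in D_q$, and $U\subseteq S_j$. Suppose, for a contradiction, that

$$j\ge q\ \text{ and }\ z\in K_j\quad\Longrightarrow\quad e_j>e_q. \tag{9}$$

*A point where $\Phi$ is nonzero.* Since $e(U)=e_q$, assumption (9) rules out $z=\pm g_k$. So some $k\ge q$ has $c=\varphi_k(z)$ with $0<c^2<1$. We work in the basis of $W_q$ formed by $z$ and the later columns of $\hat\Gamma$. In this basis $\Sigma_q$ is the identity, and $g_k$ is a unit vector with first coordinate $c$. A bar will denote deletion of the first row and column. Put

$$M_0=\Sigma_q-\frac{g_k^2}{1-c^2},\qquad \Psi(M)=\Phi(\Sigma-\Sigma_q+M)\quad(M\in F^q).$$

Then $M_0$ is nonsingular, and $\bar M_0$ is positive semidefinite of corank one. Lemma 2(a) gives $\Psi(M_0)\ne0$. We will show that (9) forces $\Psi(M_0)=0$.

*A rational decomposition.* For $M\in F^q$, put $\lambda=\det M/\det\bar M$. When both determinants are nonzero, $M-\lambda z^2$ is singular in its $Z_q$ block. Apply to it the rational maps $G_j$ of the identifiable pattern $S_{>q}$. On $f(\bigoplus_{j>q}K_j^q)$ these maps sum to the identity, have rank at most one, and take values in $\mathrm{Sym}^2K_j^q$. By Lemma 5(c), the same holds wherever they are defined on $\Delta_q=0$. Therefore

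$$M=\lambda z^2+\sum_{j>q}\pm h_j^2,\qquad h_j\in K_j^q, \tag{10}$$

and each term is a rational function of $M$. All denominators are nonzero at $M=\Sigma_q$, because $\hat\Gamma$ is generic.

We can thus choose a positive definite $A\in F^q$ such that (10) holds at $M_\varepsilon=M_0+\varepsilon A$ for all small $\varepsilon>0$. The matrix $\bar M_\varepsilon$ is positive definite of size $p-q$, so all $p-q$ signs in (10) are positive.

Write $h_j=a_jz+b_j$, where $b_j$ has first coordinate zero. Let $H$ be the square matrix of the remaining coordinates of the $b_j$. Comparing blocks in (10) gives

$$HH^T=\bar M_\varepsilon,\qquad Ha=O(1),\qquad \|a\|^2=-\lambda+O(1).$$

The function $\det\bar M_\varepsilon$ has a simple zero at $\varepsilon=0$. Hence $|\lambda|$ has exact order $\varepsilon^{-1}$, and $\|a\|$ has exact order $\varepsilon^{-1/2}$.

*One column collapses onto $z$.* Each $b_j^2$ is a bounded rational function of $\varepsilon$. Let $I$ be the set of $j$ for which its limit is nonzero. For $j\notin I$ we have $b_j=O(\varepsilon^{1/2})$. For $j\in I$, a suitable choice of sign gives $b_j=b_j(0)+O(\varepsilon)$.

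The limits $b_j(0)$ with $j\in I$ are independent. Otherwise, a fixed nonzero vector $n$ supported on $I$ would satisfy $Hn=O(\varepsilon)$. Since $\bar M_\varepsilon\succeq\varepsilon\bar A$, this would give

$$\|n\|^2=(Hn)^T\bar M_\varepsilon^{-1}(Hn)=O(\varepsilon),$$

which is impossible.

The terms $a_jb_j$ with $j\notin I$ are bounded, and so is $Ha$. By independence, the $a_j$ with $j\in I$ are bounded. Hence $a_{j_0}$ is unbounded for some $j_0\notin I$. Along a subsequence, $h_{j_0}/a_{j_0}\to z$, so $z\in K_{j_0}$.

*Vanishing.* Put $\tilde h_j=b_j$ if $z\in K_j$, and $\tilde h_j=h_j$ otherwise. In the second case $h\mapsto b$ is injective on $K_j^q$. Thus every $\tilde h_j$ is bounded, and $\tilde h_{j_0}=O(\varepsilon^{1/2})$. Parts (b) and (c) of Lemma 2, applied to $\hat\Gamma$, give

$$\Psi(M_\varepsilon)=\lambda^{e_q}\,\Psi\Big(z^2+\sum_{j>q}\tilde h_j^2\Big)=O(\varepsilon^{\,e_{j_0}-e_q}).$$

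The first equality is polynomial in $\lambda$, so it holds for negative $\lambda$ too. By (9) the right side tends to zero. Hence $\Psi(M_0)=0$, a contradiction. ∎

**"Product" Theorem:** Let $S$ be an identifiable pattern of length $p$, with donor sets $D_q$. An arbitrary pattern of length $p$ is equivalent to $S$ if and only if its supports can be ordered as $U_1,\dots,U_p$ so that (2) holds for every $q$. Such a pattern is identifiable if and only if $|U_q|=|S_q|$ for every $q$.

**Proof of the "Product" Theorem:** By Theorem 2 and the remarks after Lemma 6, condition (2) says exactly that $U_q$ is admissible for $q$.

Suppose each $U_q$ is admissible. Downward induction and Theorem 1 give

$$\mathcal M(U_q,\dots,U_p)=\mathcal M(U_q)+\mathcal M(S_{>q})=\mathcal M(S_{\ge q}). \tag{11}$$

The case $q=1$ is the required equivalence.

Conversely, suppose $\mathcal M(S')=\mathcal M(S)$. Choose $\Gamma'$ generic for $S'$. Its image $\Sigma$ has a factor $\Gamma\in V_S$, which is generic by (G1). Form a bipartite graph joining $q$ to $j$ when $K(S'_j)\cap Z_q\ne0$. We verify Hall's condition.

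Fix $Q\subseteq\{1,\dots,p\}$, and multiply the columns of $\Gamma$ outside $Q$ by a nonzero rational number $\varepsilon$. The resulting matrix is generic and has the same tangent space $T$. Its image belongs to $\mathcal M(S')$, so by (G3) it has a factor whose $j$th column lies in $K(S'_j)$. Let $\varepsilon\to0$. By properness, we obtain

$$\sum_{q\in Q}g_q^2=\sum_jy_j^2,\qquad y_j\in K(S'_j).$$

At least $|Q|$ of the $y_j$ are nonzero, and all lie in the span of the $g_q$ with $q\in Q$. For a nonzero $y_j$, let $q$ be the least index with $\varphi_q(y_j)\ne0$. Then $q\in Q$ and $y_j\in K^q(S'_j)$, so $y_j\in Z_q$ by Lemma 5(a). Thus $Q$ has at least $|Q|$ neighbors.

By Hall's theorem, the supports of $S'$ can be ordered as $U_1,\dots,U_p$ with $K(U_q)\cap Z_q\ne0$. Lemma 6 gives $e(U_q)\ge e_q$ for every $q$. Lemma 1(c) gives $\sum_qe(U_q)=\sum_qe_q$. All these inequalities are therefore equalities, and every $U_q$ is admissible.

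Finally, if some $|U_q|>|S_q|$, then the pattern has more parameters than $\dim\mathcal X$ and is not identifiable. If all sizes are equal, we use downward induction on $q$. By (11), $\Sigma_q$ has a factor with pattern $(U_q,\dots,U_p)$, and every such factor is generic. As in Theorem 1, its first column is a unit vector on the line $K^q(U_q)$. Its other columns are then determined, by the induction hypothesis. Lemma 3 gives identifiability. ∎

An identifiable pattern has distinct supports, so no set is a minimal choice for two different indices $q$. The number of minimal equivalent patterns, up to order, is therefore the product of the numbers of choices.

Each of these patterns carries a unique factor of $\Sigma$, up to signs. The last theorem identifies the columns they all share.

**Theorem 3:** Let $S$ be identifiable and $\Gamma$ generic. The column $g_k$ occurs, up to sign, in the factor of every minimal equivalent pattern if and only if

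$$\varphi_k(K_l^q)=0\quad\text{for all } q \text{ with } D_q\ne\{q\}\text{ and all } l\in D_q. \tag{12}$$

**Proof of Theorem 3:** Suppose (12) fails for some $q$ and $l$. Then $k\ge q$. If $k=q$, replace $S_q$ by a different admissible set of the same size. No column of the resulting factor has support $S_q$.

If $k>q$, take a reduced echelon basis of $K_l^q$. By Lemma 6, each basis vector has exactly $|S_q|$ nonzero entries. One of them has $\varphi_k\ne0$, and after scaling it is the column $z$ of a factor (8). Since $g_k^T\Sigma^+z\ne0$, the vector $g_k$ can occur in that factor only as $\pm z$. This would repeat the support $S_k$ in an identifiable pattern, which is impossible.

Now assume (12). Then $D_k=\{k\}$. We first show that every factor (8) with $q<k$ retains $g_k$. Its column $z$ satisfies $\varphi_k(z)=0$. Let $I=\{i:\varphi_i(z)\ne0\}$ and $W_I=\operatorname{span}(g_i:i\in I)$.

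The line $K^q(U)=\mathbb Rz$ stays fixed when $g_j$ moves within $K_j^q$, and its zero coordinates persist by (G2). The calculation (6) therefore gives $K_j^q\subseteq W_I$ for $j\in I$. We claim that

$$F^q\cap\mathrm{Sym}^2W_I=\bigoplus_{j\in I}g_j\odot K_j^q .$$

By (4), it suffices to consider a sum $\sum_{j\notin I}g_j\odot u_j$ lying in $\mathrm{Sym}^2W_I$. Contraction with each $\varphi_i$, $i\notin I$, shows that every $u_j$ lies in the span of the columns outside $I$. The sum is therefore zero, which proves the claim.

By the inverse function theorem, for small $t$ we can factor $\Sigma_q-tz^2$ by changing only the columns in $I$. The rational maps of $S_{\ge q}$ thus satisfy $G_k(\Sigma_q-tz^2)=g_k^2$ and $G_q(\Sigma_q-tz^2)\in\mathbb Rg_q^2$, identically in $t$. Apply Lemma 4 and let $t\uparrow1$. This gives $h\in V_{S_{\ge q}}$ with

$$f(h)=f(\Gamma''),\qquad h_k=\pm g_k,\qquad h_q\in\mathbb Rg_q .$$

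If $h_q\ne0$, then $g_q$ lies in the span of $\Gamma''$. By (G2) at $\Gamma^*$, this persists as $\Gamma''$ moves within $\bigoplus_{j>q}K_j^q$. The determinant of $g_q$ together with a tuple from that space then vanishes identically, which is false at $(g_j)_{j>q}$. So $h_q=0$, and identifiability of $S_{>q}$ shows that column $k$ of $\Gamma^*$ is $\pm g_k$.

Delete column $k$ from both factors of $\Sigma_q$. By Lemma 4, the patterns $(U,S_{>q})$ and $S_{\ge q}$ remain equivalent after $S_k$ is deleted from each. The induction (11), with $k$ omitted, now shows that $\Sigma-g_k^2$ has a factor with supports $(U_q)_{q\ne k}$ for every minimal choice. Adjoining $g_k$ gives the unique factor for that choice. ∎

### Algorithms

**Donor sets.** At a generic point, Lemma 3 shows that Steps 1 and 2 finish exactly when $S$ is identifiable. They then return the sets $D_q$. They require only the ranks of $\Gamma$ and $df_\Gamma$ and at most $p^2$ dimensions $\dim K_j^q$, since $l>q$ lies in $C_q$ exactly when $\dim K_l^{q+1}<\dim K_l^q$.

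Let $\delta_a$ be the $a$th coordinate vector, and put $h=\sum_{i\ge q}c_ig_i$. When $df_\Gamma$ is injective, $\dim K_j^q$ is the nullity of the system

$$h_b=0\quad(b\notin S_j),\qquad h\odot\delta_a=df_\Gamma(v^{(a)})\quad(a\in S_j)$$

in the unknowns $c_i$ and $v^{(a)}\in V_S$. There are at most $2pN^2$ unknowns, and the coefficients are linear in $\Gamma$.

Fix a rule for breaking ties. The ranks met in the generic run are all attained wherever a certain nonzero product of minors, of degree at most $6p^3N^2$, does not vanish. Draw the entries of $\Gamma$ uniformly from $\{1,\dots,\nu\}$. By the Schwartz–Zippel lemma [21], exact arithmetic reproduces the generic run with probability at least $1-6p^3N^2/\nu$. The running time is polynomial in $N$ and $\log\nu$.

**Equivalence and edge interpretation.** To test a second network, join $q$ to each of its supports that satisfies (2), and look for a perfect matching.

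For edge scores $w(a\to j)$, define $c(q,j)$ as follows. For each donor $l\in D_q$ with $j\in S_l$, sum the $|S_q|-1$ largest values of $w(a\to j)$ over $a\in S_l\setminus\{j\}$. Let $c(q,j)$ be the largest of these sums, and exclude the pair $(q,j)$ if there is no such donor. By the "Product" Theorem, the highest score of a minimal equivalent network is

$$\max_\pi\sum_qc(q,\pi(q)),$$

where $\pi$ ranges over bijections from equations to genes.

To impose prior knowledge, give score $1$ to required edges, $-1$ to forbidden edges and $0$ to the others. The requirements can be met exactly when the maximum equals the number of required edges. Requiring or forbidding one further edge decides whether it occurs in all, some or none of the compatible minimal networks.

**Examples.** In the first and third rows of Table 1, $T$ consists of all tridiagonal matrices and all symmetric matrices, respectively. Thus $K_j=\mathbb R^{S_j}$ and $e_j=0$. For the pathway, $D_1=\{1,2,3,4\}$ and the other donor sets are trivial. For the complete network, $p\in D_q$ for every $q$.

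In the second row, $K_2=\operatorname{span}(g_1,g_2)$ and the other $K_j$ are lines. The only nontrivial donor set is $D_1=\{1,2\}$.

In the fourth row, write $g_3=u+v$ with $u\in\mathbb R^{\{1,2\}}$ and $v\in\mathbb R^{\{3,4\}}$. The space $T$ has dimension nine. It is spanned by the two diagonal $2\times2$ blocks, $u\odot\mathbb R^{\{3,4\}}$ and $v\odot\mathbb R^{\{1,2\}}$. Hence $K_3=\operatorname{span}(u,v)$, the other $K_j$ equal $\mathbb R^{S_j}$, and $(e_1,\dots,e_4)=(0,0,2,0)$. Since $\varphi_1(u)=-\varphi_1(v)\ne0$, we obtain $D_1=\{1,2,4\}$. Each $K_j^2$ with $j\ge2$ is a line, so the other donor sets are trivial.

## References

1. Logsdon BA, Mezey J (2010) Gene expression network reconstruction by convex feature selection when incorporating genetic perturbations. PLoS Comput Biol 6: e1001014.
2. Jansen R, Nap J (2001) Genetical genomics: the added value from segregation. Trends Genet 17: 388–391.
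3. Liu B, de la Fuente A, Hoeschele I (2008) Gene network inference via structural equation modeling in genetical genomics experiments. Genetics 178: 1763–1776.
4. Chaibub Neto E, Ferrara C, Attie A, Yandell B (2008) Inferring causal phenotype networks from segregating populations. Genetics 179: 1089–1100.
5. Verma T, Pearl J (1990) Equivalence and synthesis of causal models. In: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence.
6. Chickering DM (1995) A transformational characterization of equivalent Bayesian network structures. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence.
7. Andersson SA, Madigan D, Perlman MD (1997) A characterization of Markov equivalence classes for acyclic digraphs. Ann Stat 25: 505–541.
8. Meek C (1995) Causal inference and causal explanation with background knowledge. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence.
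9. Richardson T (1996) A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In: Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence.
10. Améndola C, Dettling P, Drton M, Onori F, Wu J (2020) Structure learning for cyclic linear causal models. arXiv:2006.05978.
11. Johnson J, Semnani P (2025) Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407.
12. Lacerda G, Spirtes P, Ramsey J, Hoyer PO (2008) Discovering cyclic causal models by independent components analysis. In: Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence.
13. Dai H, Albrecht I, Spirtes P, Zhang K (2026) Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
14. Ghassami A, Yang A, Kiyavash N, Zhang K (2020) Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In: Proceedings of the 37th International Conference on Machine Learning. arXiv:1910.12993.
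15. Gortler SJ, Healy AD, Thurston DP (2010) Characterizing generic global rigidity. Am J Math 132: 897–939.
16. Gortler SJ, Theran L, Thurston DP (2019) Generic unlabeled global rigidity. Forum Math Sigma 7: e21.
17. Fischer G, Piontkowski J (2001) Ruled varieties. Braunschweig: Vieweg.
18. Rubio-Ramírez JF, Waggoner DF, Zha T (2010) Structural vector autoregressions: theory of identification and algorithms for inference. Rev Econ Stud 77: 665–696.
19. Drton M, Foygel R, Sullivant S (2011) Global identifiability of linear structural equation models. Ann Stat 39: 865–886.
20. Bochnak J, Coste M, Roy MF (1998) Real algebraic geometry. Berlin: Springer.
21. Schwartz JT (1980) Fast probabilistic algorithms for verification of polynomial identities. J ACM 27: 701–717.
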